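# Continuity of *m*-minimal solution sets in parametric set optimization: exact criteria over translations of the objective

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study parametric set optimization under the Minkowski-difference order of Karaman et al. We show that the upper semicontinuity theorems of Yang, Li and Xu (2024) fail as stated, and we determine the missing hypothesis. Let the constraint mapping be upper semicontinuous with a compact value at the reference parameter, and let the objective be Hausdorff continuous with bounded values. Then the weak *m*-minimal solution mapping is upper semicontinuous with a compact value there, for every continuous single-valued translation of the objective, if and only if a translated level mapping is lower semicontinuous. For continuous convex problems with compact values, a conical form of this condition is necessary and sufficient for continuity of the solution mappings under all continuous strictly convex translations. The conditions hold when the constraint mapping and the graph of a continuous compact-valued objective are convex and locally nonconical. This covers convex analytic inequalities without a Slater condition. For continuous compact convex constraints, local nonconicality is also necessary for stability over this class of objectives, provided the decision space is finite-dimensional and the image space has dimension at least two.

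**Mathematics Subject Classification:** 90C31; 49J53; 90C29

**Keywords:** Set optimization; Minkowski difference; Stability; Semicontinuity; Locally nonconical sets

## 1 Introduction

Set optimization compares the values of a set-valued objective as whole sets. It is used in interval and robust optimization, game theory and mathematical finance; see [2, 3]. The data of such models are seldom exact, so one needs to know how the solutions respond to perturbations.

For the classical set less relations this question has a large literature. Xu and Li [4] obtained semicontinuity of minimal solution mappings by means of a level mapping, and Han and Huang [5] developed this technique. Zhang and Huang [6] worked with locally Lipschitz objectives. Peng et al. [7] treated relations induced by improvement sets.

Karaman et al. [8] used the Minkowski difference to define a partial order $\preceq^m$ on bounded sets. For this order, Preechasilp and Wangkeeree [9] studied semicontinuity of solution mappings, and Ansari et al. [10] studied Painlevé–Kuratowski convergence. The work closest to ours is that of Yang, Li and Xu [1]. Their Theorem 3.1 asserts that the weak $m$-minimal solution mapping is upper semicontinuous with a compact value when the constraints are continuous and compact and the objective is locally Lipschitz with compact convex values. Their Theorem 3.2 asserts the same for $m$-minimal solutions under strict $m$-quasiconnectedness. Meng [11] stated analogous results for the $m_u$ order.

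Both assertions of [1] fail for an interval-valued objective on the real line (Example 3.1). Domination under $\preceq^m$ requires one value to fit inside another, and a small change of shape can destroy the fit. The hypotheses of [1, Theorem 3.1] are preserved when a locally Lipschitz single-valued mapping is added to the objective. We find the weakest additional hypothesis with the same invariance that makes the conclusion true (Theorem 3.1). It is the lower semicontinuity of a translated level mapping. Once it is imposed, Lipschitz continuity, convexity and compactness of the objective values, and lower semicontinuity of the constraints can all be dropped.

For continuous convex problems with compact values we also find the exact condition for continuity under strictly convex translations (Theorem 3.3). We then identify the convex constraint mappings that are stable for a large class of objectives (Theorem 3.4), and the continuous compact-valued objectives whose translations are stable for all constraints when the domain is open, convex and at least two-dimensional (Theorem 3.5).

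Several ideas come from outside set optimization. Walker [12] proved a maximum theorem for open strict relations. Gorno and Rivello [13] treated closed incomplete preferences and, for partial orders under density and connectedness assumptions, characterized when both maximal and minimal elements are preserved by limits. Asking for a condition that is necessary and sufficient over all objectives follows Gould and Tolle's treatment of constraint qualifications [14]. Locally nonconical sets are studied by Akemann, Shell and Weaver [15]; we use a parametric version of that notion.

Section 2 contains definitions and auxiliary results. Section 3 contains the theorems, examples and a comparison with [1].

## 2 Preliminaries

Let $X$ and $Y\neq\{0\}$ be real normed spaces and $\Lambda$ a metric space. The product $X\times Y$ carries the maximum norm. Let $K\subseteq Y$ be a closed convex pointed cone with nonempty interior, and $K^*$ its dual cone. We fix $e\in\operatorname{int}K$ and $\ell_0\in K^*$ with $\ell_0(e)=1$. Then $\ell_0>0$ on $\operatorname{int}K$.

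Write $B(Y)$ for the family of nonempty bounded subsets of $Y$, and $H$ for the Hausdorff distance. Put $A\,\dot-\,B=\{v:B+v\subseteq A\}$. The relations of [8] are

$$A\preceq^m B\iff (A\,\dot-\,B)\cap(-K)\neq\emptyset,\qquad A\ll^m B\iff (A\,\dot-\,B)\cap(-\operatorname{int}K)\neq\emptyset .$$

For $A\in B(Y)$, iterating the inclusion shows that

$$A+v\subseteq A\ \Longrightarrow\ v=0. \tag{1}$$

Hence $\preceq^m$ is a partial order on $B(Y)$ and $\ll^m$ is irreflexive.

Let $D\subseteq X$, let $F:D\to B(Y)$, and let $S:\Lambda\to2^D$ have nonempty values. We consider

$$\text{(PSOP)}\qquad \min F(x)\quad\text{s.t. } x\in S(\lambda).$$

Continuity and Lipschitz continuity of $F$ refer to $H$. Upper and lower semicontinuity (u.s.c., l.s.c.) of $S$ and of the solution mappings have their usual meaning [2], and continuity of these mappings means both.

**Definition 2.1** [8] A point $x\in S(\lambda)$ is

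(i) an *$m$-minimal solution* if $y\in S(\lambda)$ and $F(y)\preceq^mF(x)$ imply $F(y)=F(x)$;

(ii) a *weak $m$-minimal solution* if no $y\in S(\lambda)$ satisfies $F(y)\ll^mF(x)$.

The two solution sets are denoted by $E_m(\lambda)\subseteq W_m(\lambda)$. For $f:D\to Y$ we call $F+f$ a *translation* of $F$, and denote its solution mappings by $E_m^f$ and $W_m^f$.

**Definition 2.2** Fix $\lambda_0\in\Lambda$.

(i) A sequence $(\lambda_n,x_n)\to(\lambda_0,x_0)$ is *admissible* if $x_n\in S(\lambda_n)$ and $x_0\in S(\lambda_0)$.

(ii) A set-valued mapping $\Phi$ defined on the graph of $S$ is *l.s.c. over $\lambda_0$* if $\operatorname{dist}(p,\Phi(\lambda_n,x_n))\to0$ for every admissible sequence and every $p\in\Phi(\lambda_0,x_0)$.

(iii) A mapping $M:\Lambda\to2^X$ is *upper stable* at $\lambda_0$ if it is u.s.c. at $\lambda_0$ and $M(\lambda_0)$ is compact.

If $S$ is upper stable at $\lambda_0$, every sequence with $\lambda_n\to\lambda_0$ and $x_n\in S(\lambda_n)$ has an admissible subsequence [2]. This gives the following standard test.

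**Lemma 2.1** *Let $S$ be upper stable at $\lambda_0$, and let $M(\lambda)\subseteq S(\lambda)$ for all $\lambda$. Then $M$ is upper stable at $\lambda_0$ if and only if $x_0\in M(\lambda_0)$ for every admissible sequence with $x_n\in M(\lambda_n)$.*

*Proof* If $M$ is upper stable, then $\operatorname{dist}(x_n,M(\lambda_0))\to0$, so $x_0\in M(\lambda_0)$. Conversely, taking $\lambda_n=\lambda_0$ shows that $M(\lambda_0)$ is closed, hence compact. If $M$ were not u.s.c., there would be $\lambda_n\to\lambda_0$ and $x_n\in M(\lambda_n)$ outside a fixed open set containing $M(\lambda_0)$. An admissible subsequence would violate the condition. □

**Definition 2.3** For $x\in S(\lambda)$, the *level mapping* [1, 4] and the *translated level mapping* are

$$L(\lambda,x)=\{y\in S(\lambda):F(y)\preceq^mF(x)\},$$
$$\mathcal L(\lambda,x)=\{(y,v)\in S(\lambda)\times Y:F(y)\preceq^mF(x)+v\}.$$

Thus $(y,v)\in\mathcal L(\lambda,x)$ means that $y\in S(\lambda)$ and $v\in(F(y)\,\dot-\,F(x))+K$. We also put $\mu(x)=\inf\ell_0(F(x))$, so that $|\mu(x)-\mu(y)|\le\|\ell_0\|H(F(x),F(y))$.

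**Proposition 2.1** *Let $x\in S(\lambda)$ and $f:D\to Y$.*

*(i) $\mathcal L(\lambda,x)+(\{0\}\times K)=\mathcal L(\lambda,x)$, and $(x,v)\in\mathcal L(\lambda,x)$ if and only if $v\in K$.*

*(ii) If $(y,v)\in\mathcal L(\lambda,x)$, then $\mu(y)\le\mu(x)+\ell_0(v)$.*

*(iii) The translated level mapping of $F+f$ has the value $\{(y,v+f(y)-f(x)):(y,v)\in\mathcal L(\lambda,x)\}$. In particular, lower semicontinuity over $\lambda_0$ is unaffected by continuous translations.*

*(iv) $x\notin W^f_m(\lambda)$ if and only if some $(y,v)\in\mathcal L(\lambda,x)$ satisfies $v+f(y)-f(x)\in-\operatorname{int}K$.*

*Proof* Membership in $\mathcal L(\lambda,x)$ means that $F(x)+v-k\subseteq F(y)$ for some $k\in K$. Part (i) follows from this and (1). Applying $\ell_0$ to the inclusion gives (ii), and adding $f(y)$ to it gives (iii). For $f=0$, part (iv) follows from $K+\operatorname{int}K\subseteq\operatorname{int}K$. The general case then follows from (iii). □

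**Lemma 2.2** *Let $F$ be continuous with compact values. If $x_n\to x$ and $y_n\to y$ in $D$ and $F(x_n)+v_n\subseteq F(y_n)$, then $\{v_n\}$ has a convergent subsequence, and each of its cluster points $v$ satisfies $F(x)+v\subseteq F(y)$. In particular, $F(y_n)\preceq^mF(x_n)$ for all $n$ implies $F(y)\preceq^mF(x)$.*

*Proof* For every $u\in F(x)$,

$$\operatorname{dist}(u+v_n,F(y))\le H(F(x),F(x_n))+H(F(y_n),F(y))\to0.$$

The assertions follow because $F(y)$ is compact and $K$ is closed. □

**Lemma 2.3** *Let $F$ be continuous with compact values, and let $S(\lambda)$ be compact. For every $x\in S(\lambda)$ there is $z\in E_m(\lambda)$ with $F(z)\preceq^mF(x)$.*

*Proof* By Lemma 2.2 the sets $L(\lambda,y)$, $y\in L(\lambda,x)$, are nonempty and compact. A chain of them has a common point, whose level set is contained in every member of the chain. Zorn's lemma gives a minimal member $L(\lambda,z)$. Antisymmetry of $\preceq^m$ then gives $z\in E_m(\lambda)$. □

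**Definition 2.4** (i) [1, 10] $F$ is *strictly $m$-quasiconnected* on $C\subseteq D$ if, whenever $x\neq y$ in $C$, $F(x)\preceq^mA$ and $F(y)\preceq^mA$, there is a path $\varphi$ in $C$ from $x$ to $y$ with $F(\varphi(t))\ll^mA$ for $0<t<1$.

(ii) For convex $D$, the mapping $F$ is *$m$-convex* if $F(tx+(1-t)y)\preceq^m tF(x)+(1-t)F(y)$ for all $x,y\in D$ and $t\in(0,1)$.

(iii) A mapping $f$ is *$K$-convex* if $tf(x)+(1-t)f(y)-f(tx+(1-t)y)\in K$ for all such $x,y,t$. It is *strictly $K$-convex* on $C$ if this vector lies in $\operatorname{int}K$ for distinct $x,y\in C$.

Every mapping with a convex graph is $m$-convex. The order $\preceq^m$ is compatible with sums and positive multiples, and $tA+(1-t)A\preceq^mA$. Consequently, if $F$ is $m$-convex and $S(\lambda)$ is convex, then $\mu$ and $\mathcal L(\lambda,x)$ are convex. In that case

$$\mathcal T(\lambda,x)=\{s(y-x,v):s\ge0,\ (y,v)\in\mathcal L(\lambda,x)\}$$

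is a convex cone containing $\{0\}\times K$. If $\mathcal L$ is l.s.c. over $\lambda_0$, so is $\mathcal T$.

**Definition 2.5** A convex-valued mapping $S$ is *locally nonconical* (LNC) at $\lambda_0$ if, for every admissible sequence and every $y\in S(\lambda_0)$,

$$x_n+\tfrac12(y-x_0)\in S(\lambda_n)\quad\text{for all large }n.$$

A convex subset of a normed space is LNC if the constant mapping with that value is LNC; see [15].

**Proposition 2.2** *(i) Let $S$ be LNC at $\lambda_0$, and put $t_j=1-2^{-j}$. For every admissible sequence, every $y\in S(\lambda_0)$ and every $j\geq1$, we have $x_n+t_j(y-x_0)\in S(\lambda_n)$ for all large $n$. If $S$ is also upper stable at $\lambda_0$, it is continuous there.*

*(ii) Let $g_1,\dots,g_N$ be continuous convex functions on a normed space, each either strictly convex or real analytic along every line. Let $b_i:\Lambda\to\mathbb R$ be continuous. Then $S(\lambda)=\{x:g_i(x)\le b_i(\lambda),\ i=1,\dots,N\}$ is LNC at every $\lambda_0$.*

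*Proof* Put $d=y-x_0$. We may assume $d\neq0$.

(i) Use induction on $j$, applying the definition to the admissible sequence $x_n+t_jd\to x_0+t_jd$. It follows that $\operatorname{dist}(y,S(\lambda_n))\to0$ along every admissible sequence. Under upper stability, every sequence $\lambda_n\to\lambda_0$ has a subsequence that carries an admissible sequence. Hence $S$ is l.s.c.

(ii) If $g_i(x_0+d/2)<b_i(\lambda_0)$, the $i$th inequality holds at $x_n+d/2$ for large $n$. Otherwise $g_i$ is constant on $[x_0,y]$. It is then not strictly convex, and by analyticity it is constant on $x_0+\mathbb Rd$. Therefore

$$g_i(x_n+d/2)=\lim_{s\downarrow0}g_i\big((1-s)x_n+s(x_0+d/(2s))\big)\le g_i(x_n)\le b_i(\lambda_n).\qquad\square$$

The argument in (ii) is the one used for weakly analytic constraints in [16].

## 3 Stability of solutions of (PSOP)

We begin with the main result, which concerns weak $m$-minimal solutions.

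**Theorem 3.1** *Let $\lambda_0\in\Lambda$. Suppose that*

*(i) $S$ is u.s.c. at $\lambda_0$ and $S(\lambda_0)$ is compact;*

*(ii) $F$ is continuous on $D$ with nonempty bounded values.*

*Then the following are equivalent:*

*(a) $\mathcal L$ is l.s.c. over $\lambda_0$;*

*(b) for every continuous $f:D\to Y$, the mapping $W_m^f$ is u.s.c. at $\lambda_0$ and $W^f_m(\lambda_0)$ is compact.*

*If $F$ is locally Lipschitz, it suffices to require (b) for locally Lipschitz $f$.*

*Proof* (a)⇒(b). Take an admissible sequence with $x_n\in W_m^f(\lambda_n)$, and suppose that $x_0\notin W_m^f(\lambda_0)$. By Proposition 2.1(iv), some $(y,v)\in\mathcal L(\lambda_0,x_0)$ satisfies $v+f(y)-f(x_0)\in-\operatorname{int}K$. By (a), there are $(y_n,v_n)\in\mathcal L(\lambda_n,x_n)$ converging to $(y,v)$. Then $v_n+f(y_n)-f(x_n)\in-\operatorname{int}K$ for large $n$, a contradiction. Lemma 2.1 gives (b).

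(b)⇒(a). The function $\mu$ is continuous, and it is locally Lipschitz when $F$ is. By Proposition 2.1(iii) we may replace $F$ by $F-\mu e$ and assume that $\mu\equiv0$. Proposition 2.1(ii) then gives

$$\ell_0(v)\ge0\quad\text{whenever }(y,v)\in\mathcal L(\lambda,x). \tag{2}$$

Suppose that (a) fails. There are an admissible sequence, a point $(y_0,v_0)\in\mathcal L(\lambda_0,x_0)$ and $r>0$ such that

$$\operatorname{dist}\big((y_0,v_0),\mathcal L(\lambda_n,x_n)\big)>r\quad\text{for all }n. \tag{3}$$

If $y_0=x_0$, then $v_0\in K$ and $(x_n,v_0)\in\mathcal L(\lambda_n,x_n)$, contrary to (3). So we may decrease $r$ until $2r<\|y_0-x_0\|$.

Put $\varepsilon=r/\|e\|$ and $w=v_0+\varepsilon e$, and choose $M>0$ with $w+Me\in K$. With $\rho(y)=\|y-y_0\|/r$, define

$$f(y)=\begin{cases}-w+\rho(y)(w+Me),&\rho(y)\le1,\\[2pt] M\max\{2-\rho(y),0\}\,e,&\rho(y)\ge1.\end{cases}$$

This mapping is Lipschitz and vanishes near $x_0$. Since $v_0+f(y_0)-f(x_0)=-\varepsilon e$, we have $x_0\notin W_m^f(\lambda_0)$.

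Let $n$ be so large that $f(x_n)=0$. Suppose that $(y,v)\in\mathcal L(\lambda_n,x_n)$ and $v+f(y)\in-\operatorname{int}K$. If $\rho(y)\ge1$, then (2) gives $\ell_0(v+f(y))\ge0$, which is impossible. If $\rho(y)\le1$, then

$$w-v=\rho(y)(w+Me)-(v+f(y))\in K.$$

Thus $(y,w)\in\mathcal L(\lambda_n,x_n)$, contrary to (3). Hence $x_n\in W_m^f(\lambda_n)$ for all large $n$, and (b) fails by Lemma 2.1.

The translation applied to the original objective is $f-\mu e$. This proves the last assertion as well. □

The next example shows that (a) does not follow from the hypotheses of [1].

**Example 3.1** Let $X=Y=D=\Lambda=\mathbb R$, $K=\mathbb R_+$ and $\lambda_0=0$. With $x^+=\max\{x,0\}$, put

$$S(\lambda)=[-1,|\lambda|],\qquad F(x)=[x,\,x+x^+].$$

The mapping $S$ is continuous with compact convex values, and $F$ is Lipschitz with compact convex values. The weak local $-K$-Lipschitz condition of [1] follows from Lipschitz continuity because $0\in K$.

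For a nonempty set $A$,

$$F(x)\preceq^mA\iff x\le\inf A\ \text{ and }\ x^+\ge\operatorname{diam}A,$$

and $F(x)\ll^mA$ holds exactly when, in addition, $x<\inf A$. If $x<z<y$ and $F(x),F(y)\preceq^mA$, it follows that $F(z)\ll^mA$. So $F$ is strictly $m$-quasiconnected on every $S(\lambda)$, and all hypotheses of [1, Theorems 3.1 and 3.2] hold. However,

$$E_m(\lambda)=W_m(\lambda)=\{-1\}\cup(0,|\lambda|].$$

These mappings are not u.s.c. at $0$, and their values are not compact for $\lambda\ne0$. Accordingly, (a) fails: $(-1,-1)\in\mathcal L(0,0)$, whereas $\mathcal L(1/n,1/n)=\{1/n\}\times\mathbb R_+$.

The gap in [1] lies in its Proposition 2.2. The number $\epsilon$ chosen in that proof depends on $r$, but it is kept fixed as $r\to0$.

We now turn to $m$-minimal solutions and lower semicontinuity. The proof of the next theorem is the level-mapping argument of [1, 4, 5].

**Theorem 3.2** *Let $\lambda_0\in\Lambda$. Suppose that*

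*(i) $S$ is continuous at $\lambda_0$ and has compact values;*

*(ii) $F$ is continuous with compact values;*

*(iii) $L(\lambda_0,x)=\{x\}$ for every $x\in W_m(\lambda_0)$.*

*Then $E_m(\lambda_0)=W_m(\lambda_0)\neq\emptyset$, and both mappings are l.s.c. at $\lambda_0$. If $W_m$ is upper stable at $\lambda_0$, in particular if $\mathcal L$ is l.s.c. over $\lambda_0$, then both mappings are continuous at $\lambda_0$ with a compact value. Hypothesis (iii) holds if $F$ is strictly $m$-quasiconnected on $S(\lambda_0)$.*

*Proof* Equality follows from (iii), and nonemptiness from Lemma 2.3. Let $x\in W_m(\lambda_0)$ and $\lambda_n\to\lambda_0$. Choose $x_n\in S(\lambda_n)$ with $x_n\to x$, and then $z_n\in E_m(\lambda_n)$ with $F(z_n)\preceq^mF(x_n)$. Every subsequence of $\{z_n\}$ has a cluster point in $S(\lambda_0)$. By Lemma 2.2 that point belongs to $L(\lambda_0,x)=\{x\}$. Thus $z_n\to x$, and both mappings are l.s.c.

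Upper stability passes from $W_m$ to $E_m$ because $E_m\subseteq W_m$ with equality at $\lambda_0$.

Finally, let $y\in L(\lambda_0,x)$ with $y\ne x$. Strict $m$-quasiconnectedness with $A=F(x)$ shows that $x\notin W_m(\lambda_0)$. □

The translation constructed in Theorem 3.1 need not be convex. When only convex translations are allowed, the exact condition involves the cones $\mathcal T$.

**Theorem 3.3** *Let $\lambda_0\in\Lambda$, and let $D$ be open and convex. Suppose that*

*(i) $S$ is continuous at $\lambda_0$ and has compact convex values;*

*(ii) $F$ is continuous and $m$-convex with compact values.*

*Then the following are equivalent:*

*(a) $\mathcal T$ is l.s.c. over $\lambda_0$;*

*(b) $W_m^f$ is upper stable at $\lambda_0$ for every continuous $K$-convex $f$;*

*(c) for every continuous $K$-convex $f$ that is strictly $K$-convex on $S(\lambda_0)$, the mappings $E_m^f$ and $W_m^f$ are continuous at $\lambda_0$ and have the same nonempty compact value there;*

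*(d) $E_m^f$ is upper stable at $\lambda_0$ for every $f$ as in (c) that is a polynomial of degree at most two.*

*Proof* (a)⇒(b). Take an admissible sequence with $x_n\in W_m^f(\lambda_n)$. Suppose that some $(y,v)\in\mathcal L(\lambda_0,x_0)$ satisfies $v+f(y)-f(x_0)\in-\operatorname{int}K$. Choose $(d_n,w_n)\in\mathcal T(\lambda_n,x_n)$ converging to $(y-x_0,v)$. For large $n$ we have $x_n+d_n\in D$ and

$$p_n:=w_n+f(x_n+d_n)-f(x_n)\in-\operatorname{int}K.$$

Fix such an $n$. By convexity, $(x_n+td_n,tw_n)\in\mathcal L(\lambda_n,x_n)$ for small $t>0$, and

$$tw_n+f(x_n+td_n)-f(x_n)\in tp_n-K\subseteq-\operatorname{int}K.$$

This contradicts $x_n\in W_m^f(\lambda_n)$. Lemma 2.1 gives (b).

(b)⇒(c). Let $x\neq y$ in $S(\lambda_0)$ satisfy $F(y)+f(y)\preceq^mF(x)+f(x)$, and put $z=(x+y)/2$. Both $(y,f(x)-f(y))$ and $(x,0)$ lie in $\mathcal L(\lambda_0,x)$, so their midpoint does too. Moreover,

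$$\tfrac12(f(x)-f(y))+f(z)-f(x)\in-\operatorname{int}K.$$

Hence $x\notin W_m^f(\lambda_0)$. Thus $F+f$ satisfies hypothesis (iii) of Theorem 3.2, which gives (c).

(c)⇒(d) is immediate.

(d)⇒(a). Suppose that (a) fails. There are an admissible sequence, a point $(y_0,w)\in\mathcal L(\lambda_0,x_0)$ and $r>0$ such that, with $d=y_0-x_0$,

$$\operatorname{dist}\big((d,w),\mathcal T(\lambda_n,x_n)\big)>r\quad\text{for all }n.$$

*Step 1: a limiting functional.* Separation gives $\phi_n\in(X\times Y)^*$ of norm one with $\phi_n\ge0$ on $\mathcal T(\lambda_n,x_n)$ and $\phi_n(d,w)\le-r$. Let $\phi=(\xi,\ell)$ be a weak\* cluster point of $\{\phi_n\}$. Then $\ell\in K^*$ and $\phi(d,w)\le-r$. The set

$$C=(S(\lambda_0)-x_0)\times\big(F(S(\lambda_0))-F(x_0)\big),$$

formed with algebraic differences, is compact and hence separable. After passing to a subsequence, we may assume that $\phi_n\to\phi$ pointwise on $C$.

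Let $N$ be the set of all cluster points of sequences $(z_n,v_n)$ with $z_n\in S(\lambda_n)$ and $F(x_n)+v_n\subseteq F(z_n)$. By Lemma 2.2, each $(z,v)\in N$ belongs to $\mathcal L(\lambda_0,x_0)$ and satisfies $(z-x_0,v)\in C$. Passing to the limit in $\phi_n(z_n-x_n,v_n)\ge0$ gives

$$\xi(z-x_0)+\ell(v)\ge0\quad\text{for }(z,v)\in N,\qquad \alpha:=\xi(d)+\ell(w)<0. \tag{4}$$

*Step 2: normalization.* The continuous convex function $\mu$ has a subgradient $\eta\in X^*$ at $x_0$. By Proposition 2.1(ii), $\ell_0(v)-\eta(z-x_0)\ge0$ on $\mathcal L(\lambda_0,x_0)$. So (4) remains true when $(\xi,\ell)$ is replaced by $(\xi-\delta\eta,\ell+\delta\ell_0)$ with small $\delta>0$. After rescaling, we may assume that $\ell\in K^*$ and $\ell(e)=1$. Note that $d\ne0$, since otherwise $w\in K$ and $\alpha\ge0$.

*Step 3: the translation.* Choose $\zeta\in X^*$ with $\zeta(d)=1$, and put

$$Th=\xi(h)e+\zeta(h)\big(\ell(w)e-w\big).$$

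Then $\ell\circ T=\xi$ and $Td+w=\alpha e$.

Since $S(\lambda_0)$ is separable, there are functionals $\xi_j\in X^*$ of norm one, $j\ge1$, that separate its points. Put $q(h)=c\sum_j2^{-j}\xi_j(h)^2$, where $c>0$ is so small that $q(d)<-\alpha$. Define

$$f(x)=T(x-x_0)+q(x-x_0)e.$$

This mapping is of the kind allowed in (d). Since $w+f(y_0)-f(x_0)=(\alpha+q(d))e\in-\operatorname{int}K$, we have $x_0\notin E_m^f(\lambda_0)$.

*Step 4: solutions converging to $x_0$.* By Lemma 2.3 applied to $F+f$, there are $z_n\in E_m^f(\lambda_n)$ and $v_n\in f(x_n)-f(z_n)-K$ with $F(x_n)+v_n\subseteq F(z_n)$. By (i) and Lemma 2.2, a subsequence of $(z_n,v_n)$ converges to some $(z,v)\in N$. As $f(x_0)=0$, we have $v+f(z)\in-K$. Applying $\ell$ and using (4), we get

$$0\ge\ell(v)+\xi(z-x_0)+q(z-x_0)\ge q(z-x_0).$$

Thus $z=x_0$. By Lemma 2.1, $E_m^f$ is not upper stable at $\lambda_0$, so (d) fails. □

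The next theorem verifies these conditions from the geometry of the data. It also shows that the assumption on the constraints cannot be weakened.

**Theorem 3.4** *Let $\lambda_0\in\Lambda$, and let $D$ be open and convex. Suppose that $S$ is continuous at $\lambda_0$ with compact convex values. Let $\mathcal F$ be the class of continuous compact-valued mappings $F:D\to B(Y)$ whose graph is convex and LNC. Consider the statements:*

*(a) $S$ is LNC at $\lambda_0$;*

*(b) $W_m^f$ is upper stable at $\lambda_0$ for every $F\in\mathcal F$ and every continuous $f$;*

*(c) $E_m^f$ is upper stable at $\lambda_0$ for every Lipschitz $F\in\mathcal F$ whose values are convex polygons and every $f$ as in Theorem 3.3(d).*

*Then (a)⇒(b)⇒(c). If $\dim X<\infty$, $\dim Y\ge2$ and $D$ is bounded, the three statements are equivalent.*

*Proof* (a)⇒(b). We verify condition (a) of Theorem 3.1. Take an admissible sequence and a point of $\mathcal L(\lambda_0,x_0)$. Write this point as $(y,v+k)$, where $F(x_0)+v\subseteq F(y)$ and $k\in K$. Put $d=y-x_0$, and fix $t=1-2^{-j}$ with $j\geq1$. By Proposition 2.2(i), $x_n+td\in S(\lambda_n)$ for large $n$. We claim that

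$$F(x_n)+tv\subseteq F(x_n+td)\quad\text{for large }n. \tag{5}$$

Otherwise, along a subsequence, there are $u_n\in F(x_n)$ with $u_n+tv\notin F(x_n+td)$. We may assume that $u_n\to u\in F(x_0)$. Both $(x_0,u)$ and $(y,u+v)$ lie in the graph of $F$. Proposition 2.2(i), applied to that graph, shows that $(x_n+td,u_n+tv)$ lies in it for large $n$. This contradiction proves (5).

Therefore $(x_n+td,tv+k)\in\mathcal L(\lambda_n,x_n)$ for large $n$, and

$$\limsup_n\operatorname{dist}\big((y,v+k),\mathcal L(\lambda_n,x_n)\big)\le2^{-j}\|(d,v)\|.$$

Letting $j\to\infty$ proves the required lower semicontinuity.

(b)⇒(c). Every $F\in\mathcal F$ is $m$-convex, so Theorem 3.3 applies.

(c)⇒(a). Suppose that (a) fails. There are an admissible sequence and $y\in S(\lambda_0)$ such that, with $d=y-x_0\ne0$, we have $x_n+d/2\notin S(\lambda_n)$ for all $n$. Put

$$s_n=\max\{s\ge0:x_n+sd\in S(\lambda_n)\}<\tfrac12.$$

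We may assume that $s_n\to s$. Then $x_n'=x_n+s_nd$ converges to $x_0'=x_0+sd\in S(\lambda_0)$.

Choose linear functionals $a_1,\dots,a_N$ on $X$, with $N\ge2$, such that

$$\{h:a_i(h)\ge0\text{ for all }i\}=\mathbb R_+d.$$

Take a two-dimensional subspace $P\subseteq Y$ and give it an inner product. Choose unit vectors $p_1,\dots,p_N\in P$ with $|\langle p_i,p_j\rangle|<1$ for $i\ne j$, and define

$$F(x)=\{u\in P:|\langle p_i,u\rangle|\le1+\delta a_i(x),\ i=1,\dots,N\}.$$

Since $D$ is bounded, we can choose $\delta>0$ so small that, for all $x\in D$ and all $i$,

$$1+\delta a_i(x)\ge\tfrac12\quad\text{and}\quad\pm(1+\delta a_i(x))p_i\in F(x).$$

The values of $F$ are uniformly bounded polygons, and $F(x)\subseteq(1+c\|x-z\|)F(z)$ for a constant $c$. So $F$ is Lipschitz. Its graph is the intersection of a polyhedron in $X\times P$ with $D\times P$. Since $D$ is open and convex, Proposition 2.2(ii) gives $F\in\mathcal F$.

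The width of $F(x)$ in the direction $p_i$ is $2(1+\delta a_i(x))$. Hence $F(z)\,\dot-\,F(x)\neq\emptyset$ implies $z-x\in\mathbb R_+d$. Conversely, $z-x\in\mathbb R_+d$ implies $F(x)\subseteq F(z)$. By the choice of $s_n$,

$$\mathcal T(\lambda_n,x_n')\subseteq\{0\}\times Y.$$

On the other hand, $(d,0)\in\mathcal T(\lambda_0,x_0')$, because $y-x_0'=(1-s)d$ with $s\le\frac12$. Thus $\mathcal T$ is not l.s.c. over $\lambda_0$, and Theorem 3.3 shows that (c) fails. □

**Example 3.2** Let $D\subseteq\mathbb R^n$ be open and convex, $Y=\mathbb R^p$, and $K$ any cone as in Section 2. Let

$$S(\lambda)=\{x:g_i(x)\le b_i(\lambda),\ i=1,\dots,N\},$$

with convex polynomials $g_i$ and continuous $b_i$. Assume that these sets are nonempty and lie in a fixed compact subset of $D$. Consider the box-valued objective

$$f(x)+\prod_{j=1}^p[-w_j(x),w_j(x)],$$

where the $w_j$ are concave polynomials that are positive on $D$, and $f$ is continuous.

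The mapping $S$ has a closed graph and is therefore upper stable. By Proposition 2.2 it is LNC and continuous, and the box-valued part of the objective belongs to $\mathcal F$. So the weak $m$-minimal solution mapping is u.s.c. with compact values. If $f$ is strictly $K$-convex, both solution mappings are continuous by Theorem 3.3. No Slater condition is needed.

**Example 3.3** Let $S$ be constant, with value $C=\{x\in\mathbb R^3:\sqrt{x_1^2+x_2^2}\le x_3\le1\}$. For $0<\theta<\pi$ we have

$$(\cos\theta,\sin\theta,1)-\tfrac12(1,0,1)\notin C,$$

so $C$ is not LNC. If $\dim Y\ge2$, Theorem 3.4 yields a polygon-valued objective and a strictly convex quadratic translation whose $m$-minimal solution set on $C$ is not closed.

For $Y=\mathbb R$ and $K=\mathbb R_+$ this cannot happen. Every $F\in\mathcal F$ then has the form $[a,a+w]$, with $a,w$ continuous and $w$ concave, and

$$\mathcal L(\lambda,x)=\{(y,v):y\in C,\ w(y)\ge w(x),\ v\ge a(y)-a(x)\}.$$

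If $x_0$ maximizes $w$ on $C$, every $y$ with $w(y)\ge w(x_0)$ satisfies $w(y)\ge w(x)$ for all $x\in C$. Otherwise, moving $y$ slightly towards a maximizer gives $w(y)>w(x_0)$. So $\mathcal L$ is l.s.c., and the restriction $\dim Y\ge2$ in Theorem 3.4 is needed.

Finally, we fix the objective and allow all constraint mappings. The connectedness argument below is in the spirit of Schmeidler [17].

**Theorem 3.5** *Let $\dim X\ge2$, let $D$ be open and convex, and let $F$ be continuous with compact values. The following are equivalent:*

*(a) $W_m^f$ is upper stable at every parameter, for every continuous $f$ and every continuous compact-valued constraint mapping on any metric space $\Lambda$;*

*(b) either $F(x)=g(x)+C$ for a continuous $g:D\to Y$ and a fixed compact set $C$, or $F(y)\,\dot-\,F(x)=\emptyset$ whenever $x\ne y$.*

*Proof* (b)⇒(a). In the first case,

$$\mathcal L(\lambda,x)=\{(y,v):y\in S(\lambda),\ v\in g(y)-g(x)+K\}.$$

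In the second case, $\mathcal L(\lambda,x)=\{x\}\times K$. Both mappings are l.s.c., so Theorem 3.1 applies.

(a)⇒(b). Take $\Lambda=\{(x,y)\in D\times D:x\ne y\}$ and $S(x,y)=\{x,y\}$. The space $\Lambda$ is connected, since it is an open convex set with a closed subspace of codimension at least two removed. By Lemma 2.2, the set

$$Q=\{(x,y)\in\Lambda:F(y)\,\dot-\,F(x)\ne\emptyset\}$$

is closed in $\Lambda$.

It is also open. Let $\lambda_n=(x_n,y_n)\to\lambda_0=(x,y)\in Q$. By Theorem 3.1, a point $(y,v)\in\mathcal L(\lambda_0,x)$ is a limit of points $(z_n,v_n)\in\mathcal L(\lambda_n,x_n)$. For large $n$ we must have $z_n=y_n$, so $\lambda_n\in Q$.

Thus $Q$ is empty or equals $\Lambda$. In the latter case, any two values satisfy $F(x)+v\subseteq F(y)$ and $F(y)+v'\subseteq F(x)$ for some $v,v'$. By (1), $v'=-v$, so $F(y)=F(x)+v$. Hence $F=g+C$, and $g$ is continuous because $H(C+v,C)=\|v\|$. □

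**Remark 3.1** Theorem 3.1 replaces [1, Theorem 3.1]. Let $F$ be locally Lipschitz on $D$. Any additional hypothesis that is preserved by locally Lipschitz translations and yields the conclusion of [1, Theorem 3.1] must imply that $\mathcal L$ is l.s.c. over $\lambda_0$. The necessity refers to the whole family of translations; for a single objective the condition is only claimed to be sufficient. When $F$ is single-valued, the condition reduces to lower semicontinuity of $S$ at $\lambda_0$, and one recovers the classical theorem for weakly efficient solutions.

**Remark 3.2** The objectives $F+f$ in Theorem 3.3(c) are strictly $m$-quasiconnected on $S(\lambda_0)$, with segments as paths. So Theorem 3.3 gives the exact correction of [1, Theorem 3.2] for convex problems, and it yields continuity as well as upper semicontinuity. Theorem 3.2 gives the conclusions of [1, Theorems 3.3 and 3.4] for continuous objectives, without Lipschitz or connectedness assumptions, under its hypothesis (iii). It requires compact values, whereas [1] allows closed bounded values; the two requirements agree when $\dim Y<\infty$.

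**Remark 3.3** In the first case of Theorem 3.5(b), (PSOP) is a vector optimization problem. In the second, every feasible point is a solution. For any other objective covered by that theorem, stability under all translations requires a joint condition on the objective and the constraints, such as the one in Theorem 3.4.
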